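# Manifold Learning with Two Minimal Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The method of Costa and Hero estimates the dimension and entropy of a sampled manifold from the lengths of minimal spanning trees (MSTs) built on resampled subsets of the data. We show that two of these trees determine the manifold itself. Suppose that the two subsets overlap in a limiting fraction strictly between zero and one. In every dimension $m\ge2$, and for every continuous positive density, the Laplacian of the union of the trees converges spectrally to a Laplace–Beltrami operator, and its path lengths converge uniformly to geodesic distances, up to universal constants. The union has bounded degree, needs no neighborhood size, and can have as few as $(1+\epsilon)n$ edges. If the subsets differ in only $o(n)$ points, the rescaled spectrum collapses to zero.*

## 1 Introduction

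Images of a face and recordings of a vowel are long vectors controlled by a few parameters. Such signals are commonly modeled as random points on an unknown $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$. The geodesic minimal spanning tree (GMST) algorithm of Costa and Hero [1] extracts two numbers from these points. It builds MSTs on random subsets and regresses log length on log size, obtaining the dimension from the slope and the entropy from the intercept. Reconstruction of $\mathcal M$ is left aside in [1]. We ask how much more the resampled trees contain.

Reconstruction usually starts from a graph on the data. ISOMAP [2] and C-ISOMAP [3] use its shortest paths, and Laplacian eigenmaps [4] use its spectrum. Earlier work on these graphs falls into three groups. For neighborhood graphs whose degrees diverge with the sample size, there is a developed theory on manifolds [2, 5]. For sparse, locally defined graphs on homogeneous processes in flat space, there are limit theorems for spectra [6] and distances [7]; power-weighted paths on manifolds are treated in [8]. Finally, unions of MSTs were proposed in [9, 10] as a way to avoid choosing a neighborhood size. Their support has been experimental. The difficulty is that whether an edge belongs to an MST is a nonlocal question, governed by critical percolation.

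We prove that the union $G_n$ of two resampled MSTs satisfies
$$
n^{2/m}\lambda_k(G_n)\to\sigma\,\lambda_k(\mathcal M,f^{2/m}g),\qquad
\operatorname{dist}_{G_n}\to\kappa\,\operatorname{dist}_{\mathcal M}.
$$
Here $f$ is the sampling density and $g$ is the induced metric. Like the constant $\beta_m$ in [1], the positive constants $\sigma$ and $\kappa$ depend on neither $f$ nor the geometry of $\mathcal M$.

The key step treats the points missing from the first subset as an independent sprinkling that joins the branches of the first tree. We adapt for this the merging argument of Benjamini and Tassion [11]. A related effect is known for uniform spanning trees of expanders [12]. We also use lattice animal estimates [13], subadditive cell problems [14], the blow-up method [15], and Sobolev inequalities under moment conditions [16].

Our aims are limited to consistency on closed manifolds. We do not obtain rates or treat noise.

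Section 2 gives the setting. Section 3 proves the limit theorems, first in $\mathbb R^m$ and then on manifolds. Section 4 describes the resulting algorithm.

## 2 Background

### 2.1 A Planar Example

Take the four corners of a small square in a sampled surface, and pair them in the three possible ways. In a tree metric, the two largest of the three distance sums are equal. On the surface, the sum of the diagonals is strictly the largest. Hence no rescaling of one tree's metric can converge to geodesic distance. A second tree supplies cycles, and we must show that they appear everywhere and favor no direction.

### 2.2 Geometric Setting

Let $\mathcal M\subset\mathbb R^d$ be a smooth compact connected manifold without boundary, of dimension $m\ge2$. Let $Y_1,\dots,Y_n$ be i.i.d. with continuous density $f>0$ with respect to the volume measure $\mu_{\mathcal M}$. For $0\le\gamma\le1$ define
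$$
d_\gamma(x,y)=\inf_{\Gamma:x\to y}\int_\Gamma f^{(1-\gamma)/m}\,ds,\qquad
\mathcal E(u)=\int_{\mathcal M}|\nabla u|^2f^{1-2/m}\,d\mu_{\mathcal M}.
$$
Thus $d_1$ is geodesic distance. The metric $g_f=f^{2/m}g$ has distance $d_0$, volume measure $f\mu_{\mathcal M}$, and Dirichlet form $\mathcal E$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its Laplace–Beltrami eigenvalues.

Choose index sets $I_1,I_2$ independently of the data. Points in neither set are discarded, so we may assume $I_1\cup I_2=\{1,\dots,n\}$. Each point has one of three *types*: shared, first-only or second-only. Assume their fractions converge to $\theta=(\theta_0,\theta_1,\theta_2)$.

Let $T_i$ be the Euclidean MST of the points indexed by $I_i$. It equals the GMST whenever the ISOMAP $\epsilon$-graph on those points is connected, since graph distances dominate Euclidean ones and agree with them on $T_i$.

Put $G_n=T_1\cup T_2$. Let $\lambda_{n,0}\le\lambda_{n,1}\le\cdots$ be the eigenvalues of its unweighted Laplacian, the degree matrix minus the adjacency matrix. The *cost* of a path is $\sum_e|e|^\gamma$. Let $D_{n,\gamma}(x,y)$ be the least cost between the sample points nearest to $x$ and $y$.

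### 2.3 Results Used

The *cycle rule* says that $xy$ is an MST edge exactly when no path from $x$ to $y$ has all its steps shorter than $|x-y|$. For a homogeneous Poisson process in $\mathbb R^m$, this rule defines the minimal spanning forest. The *$r$-graph* joins points at distance less than $r$.

**(F1)** For each $r$, the $r$-graph a.s. has at most one infinite component [17].

**(F2)** Let $\pi_r(s)$ be the probability that the $r$-graph on a cube of side $s$ has two components of diameter at least $s/8$. For every $r$ except the critical one, $\pi_r(s)$ decays exponentially in $s$ [18, Ch. 10].

**(F3)** Almost surely every tree of the minimal spanning forest has one end, with at most one exception, which has two ends [19].

**(F4)** Let $\nu(Q)\ge0$ be a translation-covariant function of the Poisson process. Suppose it is subadditive over partitions of boxes and is dominated by a stationary random measure of finite intensity. Then $\nu(LQ)/|LQ|$ converges a.s. and in mean to one constant, for all axis-parallel cubes $Q$ [14, 20].

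**(F5)** If $1\le p<m$ and $q\le mp/(m-p)$, every function in $W^{1,p}_{\rm loc}(\mathbb R^m)$ is a.e. differentiable in $L^q$ mean [21, Ch. 6].

## 3 Unions of Two Trees on Embedded Manifolds

### 3.1 Local Structure

In the proofs we multiply lengths by $n^{1/m}$. The sample then lies on $\mathcal M_n=n^{1/m}\mathcal M$ and has intensity $f$.

We treat two models together. In the first, the three types are independent Poisson processes on $\mathcal M_n$ whose mean sizes are those of the sample. In the second, they are independent Poisson processes on $\mathbb R^m$ of intensities $\theta_0,\theta_1,\theta_2$. In both, $G$ is the union graph, $D$ is its path cost, and $v(x)$ is the point nearest to $x$.

The sample is the first model conditioned on its three sizes. This conditioning increases probabilities by a factor $O(n^{3/2})$. For events depending on a region of probability at most $1/2$, the factor is $O(1)$.

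Until Theorem 3 we assume $0<\theta_0<1$ and, by symmetry, $\theta_2>0$. Constants $c,C$ may depend on $\mathcal M,f,\theta$.

Fix $\epsilon_0$ so small that balls of radius $\epsilon_0n^{1/m}$ in $\mathcal M_n$ are nearly Euclidean. All balls below are at most this large. Longer edges occur with exponentially small probability, and we delete them. We draw edges as geodesic segments. By the cycle rule, no shared point is closer than $|x-y|$ to both ends of an edge $xy$. This gives the following property.

**(E)** Every point of an edge longer than $\rho$ is within $\rho$ of the center of a ball of radius $\rho/10$ containing no shared point.

**Lemma 1.** *There are $\delta,c,K_0>0$ with the following property. For $K\ge K_0$ and each $z$, there is an event $A(z,K)$, determined by the typed points in $B(z,10K)$, that fails with probability at most $e^{-c\log^2K}$. On this event, with $\rho=\delta\log K$:*

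*(a) $B(z,10K)$ contains at most $K^{m+1}$ points, and every ball of radius $\rho/10$ centered in $B(z,9K)$ contains a shared point;*

*(b) any two points in $B(z,3K)$ are joined by a path of $G$ inside $B(z,8K)$.*

*Proof.* Statement (a) fails with probability at most $CK^me^{-c\rho^m}+e^{-K}$, which is small enough because $m\ge2$.

Fix $\eta$ so small that the expected number of points in any $\eta$-ball is at most $1/2$. Counting chains shows that every component of the $\eta$-graph meeting $B(z,6K)$ stays in $B(z,7K)$, except with probability $CK^m2^{-K/\eta}$. Call two shared points *linked* if a chain of second-only points joins them with steps shorter than $\eta$. An MST spans each finite component of its $\eta$-graph. So linked points in $B(z,6K)$ are joined by $T_2$ inside $B(z,7K)$.

Condition on the positions $\mathcal X$ of the vertices of $T_1$, but not on their types. We may suppose that (a) holds for $\mathcal X$, with "point of $\mathcal X$" in place of "shared point". From each point of $\mathcal X\cap B(z,6K)$ run Prim's algorithm, which repeatedly adds the shortest outgoing edge, until it leaves $B(z,6K)$. Let $H_0$ be the union of these edges. They belong to $T_1$, have length at most $\rho$, and depend only on $\mathcal X\cap B(z,7K)$.

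Set $J=\lceil(m+1)\log_2K\rceil$ and $s_j=6K-2Kj/J$. Obtain $H_{j+1}$ from $H_j$ by adding the links contained in the annulus $s_{j+1}<|x-z|<s_j$. These links are independent of $H_j$. Let $N_j$ count the components of $H_j$ meeting $B(z,s_j)$. We claim that, with high probability,
$$N_{j+1}\le\max(1,N_j/2).\tag{1}$$

Suppose at least two components of $H_j$ meet $B(z,s_{j+1})$, and let $\Gamma$ be one of them. The annulus contains at least $cK/(J\rho)$ disjoint shells of width $10\rho$. Both $\Gamma$ and another component cross each shell along edges of $H_0$. Hence both have a vertex within $\rho$ of its middle sphere.

That sphere is connected, so by (a) the points of $\mathcal X$ within $\rho$ of it are connected by steps of length at most $2\rho$. Some such step joins a point $u\in\Gamma$ to a point $u'\notin\Gamma$.

These two points are linked inside the shell if both are shared and if each of $O(\rho)$ small balls along the segment between them contains a second-only point. This has probability at least $ce^{-C\rho}\ge K^{-1/2}$ for small $\delta$. Different shells are independent. Therefore, except with probability
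$$K^{m+1}\exp(-cK^{1/2}/\log^2K),$$
every such $\Gamma$ merges with another component meeting $B(z,s_j)$. This proves (1). Since $N_0\le2^J$, all points of $\mathcal X\cap B(z,4K)$ are connected in $H_J$.

It remains to attach the second-only points in $B(z,3K)$. Condition instead on the positions of the vertices of $T_2$. Prim's algorithm started in $B(z,3K)$ collects at least $K/\rho-1$ points before leaving $B(z,4K)$. Their types are independent, so one is shared except with probability $e^{-cK/\rho}$.

A union bound finishes the proof. Every event used is determined in $B(z,10K)$. ∎

Fix a separated net with covering radius at most $1$, taking a lattice in $\mathbb R^m$. The word *near* will mean within distance $1$. For a net point $z$, let $R(z)$ be the least dyadic $K\ge K_0$ for which $A(z,K)$ holds, and infinity if there is none. By (E), edges with an endpoint in $B(z,8R(z))$ have length at most $R(z)$.

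Let $U$ be $\mathcal M_n$ or a ball in $\mathbb R^m$, and let $\Lambda$ be its diameter. We write *w.o.p.* (with overwhelming probability) when the failure probability decays faster than every power of $\Lambda$. Such statements transfer to the fixed-size sample.

**Lemma 2.** *Each of the following holds w.o.p., simultaneously for all curves in $U$ of length $\ell\ge\sqrt\Lambda$.*

*(a) Let $K\le L\le\Lambda^{1/4}$. Let events $F_z$ be determined in $B(z,10K)$ and have probability at most $L^{-m}$. Then $F_z$ occurs at no more than $CK^m\ell/L$ net points near the curve.*

*(b) We have $\max_UR=\Lambda^{o(1)}$. For fixed $s$ and all $K\ge1$,*
$$\sum_{z\text{ near the curve},\ R(z)>K}R(z)^s\le C_s\ell/K.$$

*Proof.* Put $j=\lceil\ell/L\rceil$. The net points near the curve are covered by a chain of $O(j)$ balls of radius $O(L)$ centered on a fixed $L$-net. There are at most $C\Lambda^mC^j$ such chains.

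Color the unit net with $CK^m$ colors so that events of one color are independent. For a given chain and color, the number $Z$ of occurring events satisfies $Ee^Z\le e^{Cj}$. Markov's inequality and a union bound give $Z\le C'j$ for all chains and colors, w.o.p. This proves (a).

By Lemma 1, w.o.p. $\max_UR\le\exp((\log\Lambda)^{2/3})$. For each sufficiently large dyadic $K$ below this bound, apply (a) with $F_z=A(z,K)^c$ and $L=K^{m+s+1}$. Points with $R(z)=2K$ then contribute at most $C_s\ell/K$. Summing proves (b), with bounded values of $K$ absorbed in $C_s$. ∎

Lemma 1(b), applied at unit steps along a geodesic $[x,y]$, gives
$$
D(x,y)\le C\sum_{z\text{ near }[x,y]}R(z)^{m+2}\le C'(|x-y|+\sqrt\Lambda),\tag{2}
$$
where the second inequality holds w.o.p., uniformly in $U$.

In the other direction, consider a self-avoiding path of length $\ell\ge\sqrt\Lambda$. Its edges longer than $K$ have total length at most $\sum_{R(z)>K}R(z)^{m+2}\le C\ell/K$. Taking $K$ large gives, w.o.p.,
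$$\text{cost}\ge c\ell.\tag{3}$$

We next compare graph energy with Sobolev norms. For a function $u$ on the vertices put
$$W(u;Q)=\frac12\sum_{x\in Q}\sum_{y\sim x}(u(x)-u(y))^2.$$
Let $\bar u(x)$ be the average of $u(v(y))$ over $y\in B(x,1)$. Fix
$$\frac{2m}{m+2}<p<2<q<\frac{mp}{m-p}.$$

Let $U=U'=\mathcal M_n$, or let $U\Subset U'$ be dilations by $\Lambda$ of fixed cubes or balls in $\mathbb R^m$. The average of $R^s$ over $U'$ is at most $C_s$. On $\mathcal M_n$ this holds w.o.p., by Lemma 2(b) for a curve through all net points. In $\mathbb R^m$ it holds a.s. for large $\Lambda$, by the ergodic theorem. In both cases $\max R=\Lambda^{o(1)}$.

**Lemma 3.** *Under these bounds,*
$$\int_U|\nabla\bar u|^p\le C|U'|^{1-p/2}W(u;U')^{p/2}.\tag{4}$$
*If $W(u;U')=O(\Lambda^{m-2})$ and $\psi$ has Lipschitz constant $O(1/\Lambda)$, then*
$$
\sum_{x\in U}\Big(1+\sum_{y\sim x}|x-y|^2\Big)(u(x)-\psi(x))^2
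\le C|U'|^{1-2/q}\|\bar u-\psi\|_{L^q(U')}^2+o(\Lambda^m).\tag{5}
$$

*Proof.* Let $h(z)$ be the oscillation of $u$ in $B(z,3R(z))$. Lemma 1(b) and Cauchy–Schwarz give
$$h(z)^2\le R(z)^{m+1}W(u;B(z,8R(z))).$$
Near $z$ we have $|\nabla\bar u|\le Ch(z)$. Since $p<2$,
$$
\sum_zh(z)^p\le\sum_{z'}w(z')W(u;B(z',1))^{p/2},\qquad
w(z')=\sum_{z:\,|z-z'|\le9R(z)}R(z)^{m+1}.
$$
Considering the largest $R(z)$ in the last sum shows that $\sum_{z'}w(z')^t\le C_t\sum_zR(z)^{m+(2m+1)t}$. Hölder's inequality now gives (4).

For (5), the weights of the vertices near $z$ total at most $2R(z)^{2m+4}$. At these vertices, $u-\psi$ differs from any value of $\bar u-\psi$ near $z$ by at most $h(z)+O(1/\Lambda)$. These errors contribute $\Lambda^{m-2+o(1)}$. Hölder's inequality bounds the rest. ∎

The last lemma is standard for one tree; compare [22].

**Lemma 4.** *Let $z_n\in\mathcal M_n$ satisfy $n^{-1/m}z_n\to x$. In normal coordinates at $z_n$, the typed sample and its graph converge in law, on bounded sets, to the flat model of total intensity $f(x)$.*

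*Proof.* Couple the typed points so that they converge a.s. on bounded sets. By (E), only finitely many pairs can form edges meeting a given bounded set. In the limit, all pairwise distances are distinct.

If $xy\notin T_i$, a finite path of shorter steps witnesses this. If $xy\in T_i$, then $x$ and $y$ lie in different components of the $|x-y|$-graph. By (F1) and the Mecke formula, one of these components is finite, and it witnesses that $xy\in T_i$. Both kinds of witness survive small perturbations. ∎

### 3.2 Limits in $\mathbb R^m$

Let $G^N(z)$ be the union of the two MSTs computed from the points in $B(z,2N)$ alone. By the cycle rule, it contains every edge of $G$ inside that ball. We must show that its extra edges give no substantial shortcuts.

**Proposition 1.** *There is $\kappa=\kappa(m,\theta,\gamma)\in(0,\infty)$ such that $ED(0,x)/|x|\to\kappa$ as $|x|\to\infty$. For each $\epsilon>0$, with probability tending to one as $N\to\infty$, every path of $G^N(0)$ from $x$ to $y$ inside $B(0,N)$ costs at least $\kappa|x-y|-\epsilon N$.*

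*Proof.* Kingman's theorem, (2) and rotation invariance give $\kappa$, and (3) gives $\kappa>0$. Using (2) and a finite net of endpoints, we obtain
$$\sup_{x,y\in B(0,N)}\big|D(x,y)-\kappa|x-y|\big|=o(N)\quad\text{in probability}.\tag{6}$$
Property (E), and hence (3), also holds for $G^N(0)$ inside $B(0,N)$. It therefore suffices to treat self-avoiding paths of length $\ell$ between $2\sqrt N$ and $CN$.

Fix $K$ and $s_0$. Let $\mathcal I$ be the set of $r\le K$ such that $\pi_r(s)>s^{-m-1}$ for some integer $s\ge s_0$, at the intensity of either tree. By (F2), $|\mathcal I|\to0$ as $s_0\to\infty$.

Consider an edge $xy$ of $G^N(0)\setminus G$ in $B(0,N)$, of length $r\le K$. Its ends are joined by shorter steps in $\mathbb R^m$, but not in $B(0,2N)$. After $x$ and $y$ are removed, the cube of side $s=\lfloor N/m\rfloor$ centered at $x$ therefore contains the two components in (F2). By the Mecke formula, the expected number of these edges with $r\notin\mathcal I$ is $O(N^ms^{-m-1})=o(1)$. Assume there are none.

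Replace each extra edge of the path by a path of $G$, using Lemma 1(b). The edges starting near a net point $z$ add cost at most $R(z)^{2m+3}$. By Lemma 2(b), points with $R(z)>K$ contribute at most $C\ell/K$.

At every other point $z$ involved, some pair starting near $z$ has length in $\mathcal I$. This event is determined in $B(z,10K)$. For any fixed $L$, its probability is at most $L^{-m}$ once $s_0$ is large. By Lemma 2(a), these points contribute at most $CK^{3m+3}\ell/L$.

Choose $K$, then $L$, then $s_0$, so that the added cost is below $\epsilon N/2$. Now apply (6). ∎

Call a vertex *interior* to $Q$ if it and all its neighbors lie in $Q$. Define
$$\nu(Q,\xi)=\min\{W(u;Q):u(x)=\xi\cdot x\text{ at every non-interior vertex}\}.$$
Given $\epsilon>0$, choose a smooth radial probability density $\phi$, compactly supported in the open unit ball, with $\phi\le(1+\epsilon)/|B(0,1)|$. The *mean slope* of $u$ at scale $L$ is
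$$S_L(u)=L^{-m}\int\phi(y/L)\nabla\bar u(y)\,dy.$$

**Proposition 2.** *There is $\sigma=\sigma(m,\theta)\in(0,\infty)$ such that, for every small $\epsilon>0$:*

*(a) $E\nu(P,\xi)\le(\sigma+\epsilon)|\xi|^2|P|$ for all bounded convex $P$ of sufficiently large inradius;*

*(b) a.s., for all large $L$ and all $u$,*
$$W(u;B(0,L))\ge(1-2\epsilon)\sigma|B(0,L)|\,|S_L(u)|^2.$$

*Proof.* Gluing minimizers shows that $\nu$ is subadditive. It is quadratic in $\xi$ and is dominated by $W(\xi\cdot x;Q)$, which has finite intensity by (E). Thus (F4) gives a limiting quadratic form.

Packing $P$ with large cubes proves (a) with this form. Applying that bound to rotated cubes shows that the form is rotation invariant. It therefore equals $\sigma|\xi|^2$.

To see that $\sigma>0$, extend the minimizer in a large cube by $\xi\cdot x$, and enlarge the cube by a factor $1+t$. By the divergence theorem, the mean of $\nabla\bar u$ there tends to $\xi$. So (4) gives $|\xi|^2\le C(\sigma+t)|\xi|^2$. Let $t\to0$.

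Suppose (b) fails along a sequence $u_L$, normalized so that $|S_L(u_L)|=1$. Subtract constants and pass to a subsequence. By (4) and Rellich's theorem, $L^{-1}\bar u_L(L\,\cdot)$ converges to a function $u$ on the unit ball, weakly in $W^{1,p}_{\rm loc}$ and strongly in $L^q_{\rm loc}$. The measures $L^{-m}W(u_L;L\,\cdot)$ converge vaguely to a measure $\tau$. We claim that
$$\tau\ge\sigma|\nabla u|^2\,dx.\tag{7}$$

Take a point where $\tau$ has a Lebesgue derivative and (F5) applies. Let $a$ be the affine approximation of $u$ there, with slope $\xi$, and put $a_L=La(\cdot/L)$. Let $Q$ be a small cube of side $h$ centered at the point. Choose a cutoff $0\le\zeta\le1$, compactly supported in $Q$ and equal to one outside a layer of relative volume $t$, with $|\nabla\zeta|\le C/(th)$.

For large $L$, the function $a_L+\zeta(\cdot/L)(u_L-a_L)$ is admissible for $\nu(LQ,\xi)$, up to a constant. Its increment on an edge has two parts. The first is a convex combination of the increments of $u_L$ and $a_L$. The second is a value of $u_L-a_L$ times the increment of $\zeta(\cdot/L)$. Bounding the second part by (5) and letting $L\to\infty$ gives
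$$
\sqrt\sigma\,|\xi|\le\Big(\frac{\tau(\bar Q)}{h^m}+Ct|\xi|^2\Big)^{1/2}
+\frac C{th}\Big(h^{-m}\int_{2Q}|u-a|^q\Big)^{1/q}.
$$
Let $h\to0$ and then $t\to0$ to obtain (7).

Since $|\int\phi\nabla u|=1$, Jensen's inequality and (7) show that $\tau$ has mass at least $\sigma|B(0,1)|/(1+\epsilon)$. By assumption its mass is at most $(1-2\epsilon)\sigma|B(0,1)|$, a contradiction. ∎

By scaling, at total intensity $\lambda$ the two constants become $\kappa\lambda^{(1-\gamma)/m}$ and $\sigma\lambda^{1-2/m}$. Both propositions hold uniformly for $\min f\le\lambda\le\max f$.

### 3.3 Generalization to Embedded Manifolds

**Theorem 1.** *If $0<\theta_0<1$ and $0\le\gamma\le1$, then in probability*
$$\sup_{x,y\in\mathcal M}\big|n^{(\gamma-1)/m}D_{n,\gamma}(x,y)-\kappa\,d_\gamma(x,y)\big|\to0.$$

*Proof.* Work on $\mathcal M_n$ and put $\kappa(z)=\kappa f(z)^{(1-\gamma)/m}$. Let $d^*$ be the distance with line element $\kappa(z)\,ds$. We must show that $D-d^*=o(n^{1/m})$ uniformly.

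*Lower bound.* Use the Poisson model and fix $\epsilon$. Call $z$ *good* if both of the following hold.

- Every ball of radius $\epsilon N/10$ centered in $B(z,3N/2)$ contains a shared point.
- Every path of $G^N(z)$ from $x'$ to $y'$ inside $B(z,N)$ costs at least $\kappa(z)|x'-y'|-2\epsilon N$.

This event is determined in $B(z,2N)$. By Proposition 1 and local convergence of the points, its failure probability is below any prescribed $\beta$, uniformly in $z$, when first $N$ and then $n$ are large.

Regard a path of $G$ from $x$ to $y$ as a curve, and set $x_1=x$. Let $z_i$ be a point of a fixed $\epsilon N$-net within $\epsilon N$ of $x_i$. Stop if $y\in B(z_i,N)$. Otherwise let $x_{i+1}$ be the last point of the curve in $B(z_i,N)$. Suppose this produces $j$ complete pieces.

The points $z_i$ are distinct, and there are at most $CnC_\epsilon^j$ possible sequences. Among any $\epsilon j$ of them, at least $\epsilon j/C_\epsilon$ have independent goodness events. For small $\beta$, a union bound shows that w.o.p. every sequence with $j\ge\sqrt\Lambda$ has at most $\epsilon j$ points that are not good.

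If $z_i$ is good, then by (E) all edges meeting $B(z_i,N)$ have length at most $\epsilon N$. The $i$th piece therefore contains a path of $G^N(z_i)$ inside that ball whose ends are at least $(1-3\epsilon)N$ apart. It costs at least $(\kappa(z_i)-C\epsilon)N$.

Every piece satisfies $d^*(x_i,x_{i+1})\le(\kappa(z_i)+C\epsilon)N$. Summing gives, w.o.p. and hence also for the fixed-size sample,
$$d^*(x,y)\le(1+C\epsilon)D(x,y)+CN\sqrt\Lambda.$$

*Upper bound.* Fix two points of $\mathcal M$. Cut a nearly minimizing smooth curve between their images in $\mathcal M_n$ into steps $x_ix_{i+1}$ of length $N$. Let $\Omega_n$ be the event that $\max R\le\exp((\log\Lambda)^{2/3})$.

By (2), the step costs on $\Omega_n$ have second moments bounded independently of $n$. By Lemma 4, every finite path of the limiting graph persists in $G_n$. Proposition 1 therefore gives
$$E[D(x_i,x_{i+1});\Omega_n]\le(\kappa(x_i)+\epsilon)N,$$
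uniformly in $i$, for large $N$ and then large $n$. Summing bounds the mean of $D$ by $(1+C\epsilon)d^*+o(n^{1/m})$.

Together with the lower bound, this gives convergence in probability for each fixed pair. Estimate (2) makes the convergence uniform. ∎

Our principal result uses no edge lengths. Write $\|u\|_n^2=n^{-1}\sum_iu(Y_i)^2$.

**Theorem 2.** *If $0<\theta_0<1$, then for every $k$,*
$$n^{2/m}\lambda_{n,k}\to\sigma\lambda_k\quad\text{in probability}.$$
*Moreover, the $\|\cdot\|_n$-distance from any unit eigenvector for $\lambda_{n,k}$ to the $\lambda_k$-eigenspace of $(\mathcal M,g_f)$ tends to zero in probability.*

*Proof.* Put $\mathcal E_n(u)=n^{2/m-1}W(u;\mathcal M_n)$. Its eigenvalues relative to $\|\cdot\|_n$ are $n^{2/m}\lambda_{n,k}$. We identify functions on $\mathcal M_n$ and $\mathcal M$. It suffices to argue along subsequences on which countably many limits in probability hold a.s.

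*Step 1: compactness.* Suppose $\mathcal E_n(u_n)$ and $\|u_n\|_n$ are bounded. By (4), $\nabla\bar u_n$ is bounded in $L^p(\mathcal M)$. The Sobolev inequality and (5), with $\psi$ equal to the mean of $\bar u_n$, show that this mean is bounded.

A subsequence of $\bar u_n$ therefore converges to some $u$, weakly in $W^{1,p}$ and strongly in $L^q$. For smooth $\psi$, (5) gives
$$\limsup_n\|u_n-\psi\|_n\le C\|u-\psi\|_{L^q}.\tag{8}$$
By smooth approximation and the law of large numbers, empirical inner products of such sequences converge to those of $L^2(f\mu_{\mathcal M})$.

*Step 2: lower bound.* For $z\in\mathcal M_n$, define $S_L(u;z)$ in normal coordinates at $z$. Call $z$ *regular* if, for every $u$,
$$W(u;B(z,L))\ge(1-3\epsilon)\sigma f(z)^{1-2/m}|B(0,L)|\,|S_L(u;z)|^2.\tag{9}$$

In the flat model, for large $L$, Lemma 1 connects inside $B(0,L)$ all vertices that influence $\bar u$ near the support of $\phi(\cdot/L)$. The energy thus controls their values modulo constants. Since $S_L$ annihilates constants, Proposition 2(b) survives a small perturbation of its coefficients, with $3\epsilon$ in place of $2\epsilon$.

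By Lemma 4, we can therefore choose $L=L_n\to\infty$ so slowly that the volume fraction of irregular points tends to zero in probability.

The fields $n^{1/m}S_{L_n}(u_n;\cdot)$ on $\mathcal M$ are averages of $\nabla\bar u_n$ over shrinking balls. They are bounded in $L^p$ and converge weakly to $\nabla u$. Setting them to zero at irregular points does not change this limit. Integrate (9) over regular $z$, use weak lower semicontinuity, and let $\epsilon\to0$. This gives $u\in H^1$ and
$$\liminf_n\mathcal E_n(u_n)\ge\sigma\mathcal E(u).\tag{10}$$

*Step 3: upper bound.* Cover $\mathcal M$, up to a null set, by finitely many disjoint coordinate simplices. Tile them with coordinate cubes of side $Ln^{-1/m}$, leaving volume $o(1)$ uncovered.

For smooth $u$, let $P_nu$ agree with $u$ except at the interior vertices of these cells, where it minimizes the energy. With high probability $G_n$ is connected. Then $P_n$ is linear, and the maximum principle gives $\max_i|P_nu(Y_i)-u(Y_i)|\to0$.

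On $\mathcal M_n$, each cell approaches a parallelepiped of inradius at least $cL$, and $n^{1/m}u$ approaches an affine function there, up to a constant. By Lemma 4, the rescaled minimum energy of the cell converges in law to the corresponding $\nu$. It is at most $C\sum_{x\in\text{cell}}\sum_{y\sim x}|x-y|^2$, which is bounded in $L^2$ by (E). Proposition 2(a) now yields, for large $L$,
$$\limsup_nE\,\mathcal E_n(P_nu)\le(\sigma+\epsilon)\mathcal E(u).\tag{11}$$
Let $L\to\infty$ slowly. By (10) and (11), $\mathcal E_n(P_nu)\to\sigma\mathcal E(u)$ in probability for every $u$ in any prescribed countable family.

*Step 4: spectrum.* Apply Step 3 to smooth approximations of the first $k+1$ eigenfunctions and to their pairwise sums. The min–max principle gives $\limsup n^{2/m}\lambda_{n,k}\le\sigma\lambda_k$.

The first $k+1$ orthonormal eigenvectors thus have bounded energy. By Step 1 they have orthonormal subsequential limits $u_0,\dots,u_k$. Applying (10) to their linear combinations, and using min–max again, gives the reverse inequality.

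Finally, $\mathcal E(u_i)\le\lambda_i$ and $u_i$ is orthogonal to $u_0,\dots,u_{i-1}$. By induction, $u_i$ is an eigenfunction for $\lambda_i$. Eigenfunctions are continuous, so (8) proves the last assertion. ∎

The next theorem shows that a positive fraction of the data must be resampled.

**Theorem 3.** *If $\theta_0=1$, then $n^{2/m}\lambda_{n,k}\to0$ in probability for every $k$.*

*Proof.* Lemma 4, Proposition 2(a) with $\sigma\ge0$, and (11) did not use $\theta_2>0$. The flat graph is now a single minimal spanning forest. It suffices to prove that $\sigma=0$.

By (F3), the forest has at most one doubly infinite path, and every edge off that path has a finite side. Suppose the path exists, and orient it at random. Seen from a typical vertex on it, its increments are stationary and square integrable. Hence $(x_j-x_0)/j$ converges a.s. and in $L^2$ to a vector $b$. The set $\{\pm b\}$ is translation invariant, so it is deterministic. Rotation invariance gives $b=0$.

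Divide the path into blocks of $j$ steps, with a uniform random offset. In a cube of side $L$, modify $u(x)=\xi\cdot x$ in two stages. First, interpolate linearly along each block whose vertices and attached finite branches are all interior. Second, on every maximal finite branch of the forest consisting of interior vertices, set $u$ equal to its value at the point of attachment.

As $L\to\infty$, the unmodified edges have expected energy $o(L^m)$. The modified blocks have expected energy at most $CL^m|\xi|^2E|x_j-x_0|^2/j^2$. Letting $j\to\infty$ gives $\sigma=0$. If there is no doubly infinite path, the second stage alone suffices. ∎

We note two cases of interest.

#### 3.3.1 General Embeddings

Take $\gamma=1$. The sample, with distance $D_{n,1}/\kappa$ and its empirical measure, converges in the measured Gromov–Hausdorff sense to $(\mathcal M,d_1,f\mu_{\mathcal M})$. This limit determines the manifold up to isometry, its density, and all its intrinsic Rényi entropies. No flat parameterization is needed.

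#### 3.3.2 Conformal Embeddings

Let $\varphi$ be a conformal diffeomorphism from a closed flat manifold $(\Omega,g_0)$ onto $\mathcal M$, and let $f_X$ be the density of $\varphi^{-1}(Y_i)$. A change of variables gives $\varphi^*g_f=f_X^{2/m}g_0$, so the unknown conformal factor cancels. If $f_X$ is constant, as C-ISOMAP assumes [3], the two unweighted trees recover the distances and the spectrum of the parameter space, up to scale.

## 4 Two-Tree Algorithm

| Step | Operation |
|---|---|
| 1 | Compute the MST of the sample. |
| 2 | Delete a fixed fraction $\theta_2\in(0,1)$ of the points at random, and compute the MST of the rest. |
| 3 | Form the union $G_n$. |
| 4 | Return its path distances, or its first Laplacian eigenpairs. |

Every fixed $\theta_2$ gives a consistent procedure. Ratios of distances, ratios of nonzero eigenvalues, and eigenspaces require no knowledge of $m$, $\kappa$ or $\sigma$. For absolute scales, the constants can be simulated on a flat torus once $m$ is known.

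Degrees in a Euclidean MST are bounded, and inserting one point removes a bounded number of edges. Hence $G_n$ has bounded degree and at most $(1+C_d\theta_2)n$ edges. The theorems also apply to two independent resamples of size proportional to $n$, including the resamples with replacement used in [1].

## 5 Conclusion

The lengths of resampled MSTs give a manifold's dimension and entropy. We have shown that two of the trees also give its distances and its spectrum, however small the fixed fraction of points in which they differ. Rates of convergence, manifolds with boundary, and the orders of $\kappa$ and $\sigma$ as that fraction tends to zero remain open.
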